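# Abductive Logic Programs with Penalization: A Direct Proof of the Complexity Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Perri, Scarcello and Leone classified the complexity of six reasoning tasks for abduction with penalization, over both general and stratified logic programs. We give a short proof of the whole classification, for ground programs and penalties given as exact binary rationals. The proof uses no known complete problem. Every lower bound comes from one positive program, which evaluates the computation table of a deterministic Turing machine and takes part of the input as its hypotheses. The lemma that handles unstratified negation also shows that their translation into weak constraints is sound and complete. This last result extends to programs with variables that are safe or are instantiated over a fixed set of constants.

## 1 Introduction

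Abduction reasons from effects back to possible causes. In logic programming [8], one asks which atoms should be assumed so that a program accounts for some observations. For instance, the rules $\mathit{dark}\leftarrow\mathit{blownFuse}$ and $\mathit{dark}\leftarrow\mathit{deadBulb}$ offer two causes of a dark room. If assuming the first costs 5 and assuming the second costs 1, we prefer the second.

Perri, Scarcello and Leone [12] studied this *abduction with penalization* under the stable model semantics. Their main result is the classification in Figure 1. Each entry is a completeness result, for ground programs and penalties written in binary.

| Task | General programs | Positive or stratified programs |
|---|---|---|
| Is there an admissible solution? | NP | NP |
| Is a given set admissible? | NP | P |
| Is a given set optimal? | $\mathrm D_2^P$ | co-NP |
| Is a hypothesis in some optimal solution? | $\Delta_2^P$ | $\Delta_2^P$ |
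| Is a hypothesis in every optimal solution? | $\Delta_2^P$ | $\Delta_2^P$ |
| Compute an optimal solution | $\mathrm{FP}^{\mathrm{NP}}$ | $\mathrm{FP}^{\mathrm{NP}}$ |

*Figure 1. The classification of [12, Theorems 5.1–5.7].*

Their lower bounds rest on four completeness theorems: for SAT, for SAT–UNSAT, for the uniqueness of an optimal travelling salesman tour, and for computing such a tour. They also translate abduction into programs with weak constraints, and justify the translation by three lemmas built on a modularity theorem.

We show that all of these can be dispensed with. Forward chaining is already a deterministic computation, so a positive program can run a machine directly. There is no need to turn the machine into a formula or a graph and then turn that into rules. The proof has three steps.

- The admissible solutions of a positive program can be made to be exactly the strings that a given polynomial-time machine accepts (Lemma 4.1).
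- If those strings list the answers of an NP oracle, penalties select the correct answers (Lemma 4.2, by an argument of Krentel [9]).
- Hypotheses can be replaced by cycles through negation (Lemma 3.2). This gives both the difference between the two columns and the correctness of the translation.

The theorems are those of [12], and the techniques are classical. Our contribution is the direct route from the techniques to the theorems.

Sections 2 and 3 fix the framework. Section 4 proves the classification, and Section 5 treats the translation. Section 6 compares the proof with earlier ones, and Section 7 concludes.

## 2 Preliminaries on Logic Programming

A *program* is a finite set of *rules* $a\leftarrow B$ and *constraints* $\leftarrow B$. Here $a$ is an atom, and the body $B$ is a list of literals $b$ or $\mathit{not}\ b$. Programs are ground, except in Remark 5.2. A program is *positive* if $\mathit{not}$ does not occur in it. It is *stratified* if no cycle of dependencies between heads and body atoms passes through $\mathit{not}$. We write $\mathit{facts}(S)$ for the rules $a\leftarrow$ with $a\in S$.

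Let $M$ be a set of atoms. The *reduct* $P^M$ is obtained from the rules of $P$ by deleting each rule that contains some $\mathit{not}\ b$ with $b\in M$, and then erasing the remaining negative literals. Its least model $\mathit{lm}(P^M)$ consists of the atoms derivable by forward chaining. The set $M$ is a *stable model* of $P$ if $M=\mathit{lm}(P^M)$ and no constraint has its body true in $M$ [5]. Thus a constraint-free positive program has exactly one stable model, its least model.

We use three standard facts.

- **(F1)** Whether $M$ is a stable model of $P$ can be checked in polynomial time, directly from the definition.
- **(F2)** A stratified program has at most one stable model. It is found in polynomial time by forward chaining, stratum by stratum, and then testing the constraints [1, 3, 5].
- **(F3)** If $P_1$ and $P_2$ share no atom, the stable models of $P_1\cup P_2$ are the unions of a stable model of each. Indeed, reducts and least models are formed separately in the two parts.

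## 3 A Model of Abduction with Penalization

**Definition 3.1** ([12]). A *problem of abduction with penalization* (PAP) is a tuple $\mathcal P=\langle H,P,O,\gamma\rangle$, where

- $H$ is a finite set of atoms, the *hypotheses*;
- $P$ is a program in which no hypothesis is the head of a rule;
- $O$ is a finite set of literals, the *observations*;
- $\gamma$ assigns a non-negative *penalty* to each hypothesis.

A set $S\subseteq H$ is an *admissible solution* if some stable model of $P\cup\mathit{facts}(S)$ makes all of $O$ true. Its *cost* is $\gamma(S)=\sum_{h\in S}\gamma(h)$. It is *optimal* if it is admissible and no admissible solution costs less. The problem is *consistent* if it has an admissible solution. A hypothesis is *relevant* if it belongs to some optimal solution, and *necessary* if it belongs to all of them.

The choice of $S$ can be moved into the program. For each $h\in H$ take two new atoms $s_h$ and $n_h$, and let $G$ consist of the rules

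$$h\leftarrow s_h,\qquad s_h\leftarrow \mathit{not}\ n_h,\qquad n_h\leftarrow \mathit{not}\ s_h\qquad(h\in H).$$

For $S\subseteq H$, put $Z(S)=\{s_h: h\in S\}\cup\{n_h: h\in H\setminus S\}$.

**Lemma 3.2.** *The stable models of $P\cup G$ are exactly the sets $N\cup Z(S)$, where $S\subseteq H$ and $N$ is a stable model of $P\cup\mathit{facts}(S)$. Such a set meets $H$ exactly in $S$.*

*Proof.* The only rule for $s_h$ is $s_h\leftarrow\mathit{not}\ n_h$, so a stable model contains exactly one of $s_h$ and $n_h$. It therefore has the form $N\cup Z(S)$, with no new atom in $N$.

For any set of this form, the reduct of $P\cup G$ consists of $P^N$, the facts $Z(S)$, and the rules $h\leftarrow s_h$. Its least model is
$$\mathit{lm}(P^N\cup\mathit{facts}(S))\cup Z(S).$$
The constraints of $P$ mention no new atom. Hence $N\cup Z(S)$ is stable for $P\cup G$ if and only if $N$ is stable for $P\cup\mathit{facts}(S)$. In that case $N\cap H=S$, since no rule of $P$ derives a hypothesis. ∎

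## 4 Computational Complexity

### 4.1 Preliminaries on Complexity Theory

The classes $\Delta_2^P$ and $\mathrm{FP}^{\mathrm{NP}}$ consist of the languages and the functions, respectively, computable in deterministic polynomial time with an NP oracle. As in [12], $\mathrm D_2^P$ consists of the intersections of an NP language with a co-NP language.

Hardness for decision problems refers to polynomial-time many-one reductions, or to logarithmic-space reductions in the case of P. Computing an optimal solution is $\mathrm{FP}^{\mathrm{NP}}$-hard if, for every $f\in\mathrm{FP}^{\mathrm{NP}}$, each input $x$ can be mapped in polynomial time to a consistent PAP such that $f(x)$ is computable in polynomial time from $x$ and any optimal solution.

In [12], $\gamma$ is a polynomial-time computable function into the reals, and the proofs treat its values as numerals of polynomial length. Accordingly, we take penalties to be rationals given exactly in binary. Multiplying them by the product of their denominators takes polynomial time and preserves optimality. So in this section they are integers.

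### 4.2 Complexity Results

For hypotheses $h_j^0,h_j^1$ $(1\le j\le k)$ and a string $y\in\{0,1\}^k$, write
$$[y]=\{h_1^{y_1},\dots,h_k^{y_k}\}.$$

**Lemma 4.1.** *Let $R(x,y)$ be a polynomial-time predicate, and let $k$ be a polynomial in $|x|$. From $x$ one can construct in logarithmic space a constraint-free positive program and a set of observations, with hypotheses $h_j^0,h_j^1$ $(1\le j\le k)$, whose admissible solutions are exactly the sets $[y]$ with $y\in\{0,1\}^k$ and $R(x,y)$.*

*Proof.* Take a deterministic machine for $R$ with one two-way infinite tape. It starts on the blank cell $0$, with $y\#x$ in cells $1,2,\dots$. Within $t$ steps it returns to cell $0$, erases it, and idles there in its accepting or rejecting state. Here $t>k+|x|$ is a polynomial in $|x|$.

Regard the state as part of the content of the scanned cell. Contents then range over a fixed finite set $\Gamma$. The next content of a cell is a function $\delta:\Gamma^3\to\Gamma$ of the present contents of that cell and its two neighbours. The machine accepts if and only if cell $0$ holds a certain symbol $\mathit{acc}$ at time $t$.

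The atom $\mathit{cell}(i,j,\sigma)$ will say that at time $i$ cell $j$ holds $\sigma$. The hypothesis $h_j^b$ is the atom $\mathit{cell}(0,j,b)$. For every position $j\notin\{1,\dots,k\}$ with $|j|\le t$, the initial content depends only on $x$, and we give it as a fact. The remaining rules are

$$\mathit{cell}(i+1,j,\delta(\alpha,\beta,\sigma))\leftarrow \mathit{cell}(i,j-1,\alpha),\ \mathit{cell}(i,j,\beta),\ \mathit{cell}(i,j+1,\sigma)$$

for $0\le i<t$, $|j|<t-i$ and $\alpha,\beta,\sigma\in\Gamma$, and

$$\mathit{clash}\leftarrow h_j^0,\ h_j^1\qquad(1\le j\le k).$$

The observations are $\mathit{cell}(t,0,\mathit{acc})$ and $\mathit{not}\ \mathit{clash}$. A few counters suffice to write all this down.

Let $S$ be admissible. Since $\mathit{clash}$ is not derived, $S$ has at most one hypothesis at each position. By induction on $i$, a derivation of $\mathit{cell}(i,j,\sigma)$ uses a time-$0$ atom at every position from $j-i$ to $j+i$. Since $\mathit{cell}(t,0,\mathit{acc})$ is derived and $t\ge k$, the set $S$ also has at least one hypothesis at each of the positions $1,\dots,k$. So $S=[y]$ for some $y$.

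Now let $S=[y]$, with $y$ arbitrary. Then $\mathit{clash}$ is not derived. By induction on $i$, for $|j|\le t-i$, the atom $\mathit{cell}(i,j,\sigma)$ is derived exactly when $\sigma$ is the true content of cell $j$ at time $i$. So $[y]$ is admissible if and only if $R(x,y)$. ∎

Next let $T$ be a deterministic polynomial-time machine with an oracle $A\in\mathrm{NP}$. By adding a clock and dummy queries, we may assume that on input $x$, *whatever answers it receives*, $T$ halts in polynomial time after exactly $m$ queries. Here $m\ge1$ is a polynomial in $|x|$. Let $a^*\in\{0,1\}^m$ be the sequence of answers in the run with the true oracle, where $1$ means "yes".

**Lemma 4.2.** *From $x$ one can construct in polynomial time a PAP with a constraint-free positive program such that*

1. *every admissible solution has the form $[y]$, and $[0\cdots0]$ is admissible;*
2. *an admissible solution $[y]$ is optimal if and only if $y$ begins with $a^*$.*

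*Proof.* Write $y=a\,w_1\cdots w_m$, where $|a|=m$ and each block $w_i$ has a fixed polynomial length, enough to hold an $A$-certificate for any query. Let $R(x,y)$ say:

> when $T$ is run on $x$ with the answers $a$, each query $i$ with $a_i=1$ has a certificate at the start of $w_i$.

Apply Lemma 4.1. The all-zero string satisfies $R$ vacuously, which gives (1).

Put $\gamma(h_i^0)=2^{m-i}$ for $1\le i\le m$, and give every other hypothesis penalty $0$. The cost of $[y]$ is then $2^m-1$ minus the number whose binary digits are $a$. It remains to show that $a^*$ is the greatest $a$ occurring in an admissible solution.

It does occur, since its "yes" answers have certificates. Suppose that $a\ne a^*$ also occurs, and let $i$ be the first position where they differ. The two runs ask the same $i$th query. If $a_i=1$, that query has a certificate, so $a_i^*=1$ too, a contradiction. Hence $a_i=0$ and $a_i^*=1$, so $a<a^*$. ∎

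The upper bounds use a single question about a PAP, sets $I,J\subseteq H$, and an integer $c$:

> $\mathrm{Ex}(I,J,c)$: is there an admissible $S$ with $I\subseteq S\subseteq J$ and $\gamma(S)\le c$?

This question is in NP: guess $S$ and a stable model, and use (F1).

We can now read off Figure 1. Positive programs are stratified, so hardness for constraint-free positive programs applies to both columns.

**Theorem 4.3.** *Consistency is NP-complete. It is NP-hard already for constraint-free positive programs.*

*Proof.* (*Membership.*) Ask $\mathrm{Ex}(\emptyset,H,\gamma(H))$.

(*Hardness.*) Apply Lemma 4.1 to the verifier of any NP language, with all penalties $0$. ∎

**Theorem 4.4.** *Deciding whether a set $S$ is admissible is NP-complete. For stratified programs it is P-complete, and it is P-hard already for constraint-free positive programs.*

*Proof.* (*Membership.*) Check that $S\subseteq H$ and ask $\mathrm{Ex}(S,S,\gamma(H))$. If $P$ is stratified, so is $P\cup\mathit{facts}(S)$, and (F2) decides the question in polynomial time.

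(*Hardness.*) For P, apply Lemma 4.1 with $k=0$ to any polynomial-time language, and take $S=\emptyset$.

For NP, reduce from consistency. By Lemma 3.2, $\langle H,P,O,\gamma\rangle$ is consistent if and only if $\emptyset$ is admissible for the PAP with no hypotheses, program $P\cup G$, and observations $O$. ∎

**Theorem 4.5.** *Deciding whether a set $S$ is optimal is $\mathrm D_2^P$-complete. For stratified programs it is co-NP-complete, and it is co-NP-hard already for constraint-free positive programs.*

*Proof.* (*Membership.*) The set $S$ is optimal if and only if it is admissible and $\mathrm{Ex}(\emptyset,H,\gamma(S)-1)$ fails. The first condition is in NP, and in P for stratified programs. The second is in co-NP.

(*Hardness.*) Let $L_2\in\text{co-NP}$. Apply Lemma 4.2 to the machine that puts the single query $x$ to the complement of $L_2$. In the resulting PAP $\mathcal P_2$, the set $S=[0\cdots0]$ is optimal if and only if $a^*=0$, that is, $x\in L_2$. This proves co-NP-hardness.

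Now let also $L_1\in\mathrm{NP}$. The proof of Theorem 4.4 gives a PAP $\mathcal P_1$ without hypotheses for which $\emptyset$ is admissible if and only if $x\in L_1$. Rename its atoms apart from those of $\mathcal P_2$, and add its program and observations to $\mathcal P_2$. By (F3), the admissible solutions are unchanged if $x\in L_1$, and there are none otherwise. So $S$ is optimal if and only if $x\in L_1\cap L_2$. ∎

**Theorem 4.6.** *Relevance and necessity are $\Delta_2^P$-complete. Both are $\Delta_2^P$-hard already for constraint-free positive programs.*

*Proof.* (*Membership.*) First test consistency. If it fails, no hypothesis is relevant and all are vacuously necessary. Otherwise, binary search on $[0,\gamma(H)]$ finds the least $c^*$ with $\mathrm{Ex}(\emptyset,H,c^*)$, using polynomially many queries. Then $h$ is relevant if and only if $\mathrm{Ex}(\{h\},H,c^*)$ holds. It is necessary if and only if $\mathrm{Ex}(\emptyset,H\setminus\{h\},c^*)$ fails.

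(*Hardness.*) Let $T$ decide $L\in\Delta_2^P$. We may assume that its oracle has both a member and a non-member. Make $T$ finish by querying a fixed member if it is about to accept, and a fixed non-member otherwise. Then $a_m^*=1$ if and only if $x\in L$.

The PAP of Lemma 4.2 has an optimal solution. All its optimal solutions contain $h_m^1$ if $x\in L$, and none does if $x\notin L$. So the relevance and the necessity of $h_m^1$ are both equivalent to $x\in L$. ∎

**Theorem 4.7.** *Computing an optimal solution is $\mathrm{FP}^{\mathrm{NP}}$-complete. It is $\mathrm{FP}^{\mathrm{NP}}$-hard already for constraint-free positive programs.*

*Proof.* (*Membership.*) Report inconsistency, or find $c^*$ as above. Start with $I=\emptyset$, and for each $h\in H$ in turn add $h$ to $I$ if $\mathrm{Ex}(I\cup\{h\},H,c^*)$ holds. At every stage $I$ is contained in an optimal solution. Let $S$ be one that contains the final $I$. Each $h\in S$ passed its test, with $S$ as witness, so $I=S$.

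(*Hardness.*) Let $T$ compute $f\in\mathrm{FP}^{\mathrm{NP}}$. Every optimal solution of the PAP of Lemma 4.2 reveals $a^*$. Running $T$ on $x$ with these answers yields $f(x)$. ∎

## 5 From Penalties to Weak Constraints

A *weak constraint* ${:\sim}\ B\ [w]$ charges the weight $w$ to every model in which $B$ is true. Weak constraints do not affect which models are stable. The *best models* of a program are its stable models of least total charge.

Up to the names of the new atoms, the translation $\mathrm{LP}^w(\mathcal P)$ of [12] consists of

- the program $P\cup G$;
- the constraint $\leftarrow\mathit{not}\ a$ for each observation $a$, and the constraint $\leftarrow a$ for each observation $\mathit{not}\ a$;
- the weak constraint ${:\sim}\ h\ [\gamma(h)]$ for each $h\in H$.

The following is Theorem 6.2 of [12].

**Theorem 5.1** (Soundness and completeness). *For a PAP $\mathcal P$ with a ground program, the optimal solutions are exactly the sets $M\cap H$, where $M$ is a best model of $\mathrm{LP}^w(\mathcal P)$.*

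*Proof.* The added constraints keep exactly those stable models of $P\cup G$ that satisfy $O$. By Lemma 3.2, $M\mapsto M\cap H$ therefore maps the stable models of $\mathrm{LP}^w(\mathcal P)$ onto the admissible solutions. The charge of $M$ is $\gamma(M\cap H)$. A surjection that preserves cost maps the minimizers onto the minimizers. ∎

**Remark 5.2.** Suppose that $P$ has variables, and that no hypothesis is an instance of a rule head. Theorem 5.1 applies unchanged if $P$ is instantiated over one fixed set of constants, both in Definition 3.1 and in the translation.

This convention makes no difference when $P$ is *safe*, meaning that every variable of a rule or constraint occurs in a positive atom of its body. In that case, by induction, derivable atoms contain only constants of $P\cup\mathit{facts}(S)$, so instances with other constants never apply.

For unsafe programs some convention is needed. Take $P=\{q(a)\leftarrow,\ \ o\leftarrow\mathit{not}\ q(X)\}$, $H=\{h\}$ and $O=\{o\}$. Over the single constant $a$, this problem is inconsistent. But [12] writes $s_h$ as `_sol(1)`, and instantiating $X$ with the new constant $1$ derives $o$.

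## 6 Related Work

Penalization for classical propositional theories was analysed by Eiter and Gottlob [4], whose results include $\Delta_2^P$-completeness for definite Horn theories. The preliminary version [6] of [12] takes its $\Delta_2^P$ lower bound from them.

The shortest earlier route that we know to such bounds, and as we recall the one taken in [4], starts from Krentel's theorem [9] on the lexicographically greatest satisfying assignment. Written out, that route has three stages:

1. Replace the oracle machine by a maximization over certified answers.
2. Encode the verifier as a CNF formula, by Cook's theorem [2].
3. Encode the formula as Horn rules with exponentially decreasing penalties.

Lemma 4.2 is the first stage, and its argument is Krentel's. Lemma 4.1 replaces the other two by a construction that is simpler than Cook's encoding alone. No clauses are needed to give each computed cell exactly one symbol, because the least model does this by itself. The same construction also supplies the P, NP and co-NP bounds.

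The simulation of deterministic machines by Horn rules goes back to Jones and Laaser [7]; see also Dantsin et al. [3]. Marek and Remmel [11] simulate nondeterministic machines by stable models. The closest statement we know to Lemma 4.1 is due to Yang [14, Lemma 3], who realizes Boolean circuits in Horn abduction without penalties. Yang and [12] both use pairs of opposite hypotheses, as we do, together with extra atoms that force every variable to receive a value. Here those atoms are unnecessary, since the final cell depends on the whole input.

Replacing hypotheses by cycles through negation is an idea of Satoh and Iwayama [13]. Lemma 3.2 is a special case of the splitting theorem of Lifschitz and Turner [10]. The searches in our membership proofs are the standard ones, also used in [12].

## 7 Conclusion

For ground programs with binary penalties, all twelve entries of Figure 1 follow from the definitions of the complexity classes, the facts (F1)–(F3), and three short lemmas. A positive program checks a guessed string, penalties single out the true oracle answers, and unstratified negation moves the guess inside the program. The last of these also accounts for the two rows in which general programs are harder, and for the correctness of the translation into weak constraints.
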